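# RIEMANNIAN FACTORS OF ALMOST KÄHLER MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oguro's almost Kähler structures on $\mathbb H^3\times\mathbb R^{2n-3}$ mix the two factors, and we ask which Riemannian manifolds can be mixed in this way. We prove a de Rham decomposition theorem for compact almost Kähler manifolds. Next, let $F$ be compact and let $M$ be complete with Ricci curvature bounded below. If $M\times F$ is almost Kähler, then the universal cover of $F$ is a family of compatible metrics on one symplectic manifold, parametrized by a symmetric space. For $M=\mathbb H^m$, $m\ge4$, we determine all compact $F$ and all almost Kähler structures.

2020 *Mathematics Subject Classification.* 53C15, 53C29, 53C35.
*Key words and phrases.* Almost Kähler manifolds, Riemannian products, symmetric spaces.

## 1. Introduction

An *almost Kähler structure* on a Riemannian manifold $(Y,g)$ is an orthogonal almost complex structure $J$ for which $\Omega=g(J\cdot,\cdot)$ is closed. We call $\Omega$ an *almost Kähler form*. In the Kähler case, $J$ preserves every de Rham factor. Oguro and Sekigawa found an almost Kähler structure on $\mathbb H^3\times\mathbb R$ ([11]), so this fails in general. Oguro extended their example to $\mathbb H^3\times\mathbb R^{2n-3}$. He also excluded $\mathbb H^m\times\mathbb R^{2n-m}$ for $m\ge4$, assuming that the components of $J$ in a standard frame depend only on the Euclidean coordinates ([9]). What can take the place of the Euclidean factor? More generally, which manifolds are Riemannian factors of almost Kähler manifolds?

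The closest splitting results known to us need hypotheses on the curvature or on the Nijenhuis tensor. Nguyen, Ning and Pusey-Nazzaro split off the Euclidean factor of the universal cover of a compact almost Kähler manifold of non-negative Ricci curvature ([8]). Cahen, Gérard, Gutt and Hayyani treated the case where the image of the Nijenhuis tensor is parallel ([4]). For examples on Hermitian symmetric spaces see [2], and for a survey see [1].

Our answers use one construction. Let $S$ be a Riemannian manifold, $(N,\sigma)$ a symplectic manifold, and $h_s$ $(s\in S)$ a smooth family of metrics on $N$ having $\sigma$ as an almost Kähler form. We write
$$S\ltimes N=(S\times N,\ g_S+h_s),$$
and allow $S$ or $N$ to be a point. If $\Omega'$ is an almost Kähler form on $M\times S$, then $\Omega'+\sigma$ is one on $M\times(S\ltimes N)$.

We prove the following results.

- Every de Rham factor of the universal cover of a compact almost Kähler manifold has the form $\mathbb R^r\ltimes N$, and the almost Kähler form decomposes accordingly (Theorem 1). No curvature assumption is made.
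- Let $F$ be compact and let $M$ be complete with Ricci curvature bounded below. If $M\times F$ is almost Kähler, then the universal cover of $F$ is $S\ltimes N$ with $S$ a *symmetric space* (Theorem 2).
- For $m\ge4$ and compact $F$, the product $\mathbb H^m\times F$ admits an almost Kähler structure if and only if $F=\mathbb S^{m-2}\ltimes N$, where $\mathbb S^{m-2}$ is the unit sphere. We write down all the structures (Theorem 3).

The Corollary in Section 5 sharpens Theorem 2 to a necessary and sufficient condition on a simply connected $F$ in three cases: $\chi(F)\ne0$, $M$ negatively curved, and $F$ a homotopy sphere of dimension at least three. We do not determine in general which symmetric spaces occur in Theorem 2.

As in [9], we start from Gray's curvature identity. The main new step is that the restriction of $\Omega$ to any parallel distribution has subharmonic squared length.

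## 2. Preliminaries

Manifolds are connected, products carry the product metric, and $\mathbb H^m$ has curvature $-1$. Let $(Y,J,g)$ be almost Kähler. Then $\Omega$ is closed and coclosed. We put $V=T^{1,0}Y$, extend tensors complex multilinearly, and use Hermitian norms. A real orthonormal basis is denoted by $\{e_a\}$. We set
$$R(p,q,r,s)=g\big(([\nabla_p,\nabla_q]-\nabla_{[p,q]})r,s\big),\qquad \kappa(p,q)=R(p,q,\bar q,\bar p),$$
$$A(p;q,r)=g((\nabla_pJ)q,r).$$
The following identities are standard (see [1]):
$$A(Jp;q,r)=A(p;Jq,r)=A(p;q,Jr),\qquad \mathfrak S_{p,q,r}\,A(p;q,r)=0.\tag{2.1}$$
Thus $A$ vanishes on vectors of pure type unless all three have the same type. For $Z_1,\dots,Z_4\in V$, Gray's identity ([6]) reads
$$4R(Z_1,Z_2,\bar Z_3,\bar Z_4)=\sum_aA(e_a;Z_1,Z_2)\,\overline{A(e_a;Z_3,Z_4)}.\tag{2.2}$$

Suppose that $TY=T_1\oplus T_2$ is a parallel orthogonal splitting with projections $\pi_1,\pi_2$. For $j=1,2$, put
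$$\Omega_j=\Omega(\pi_j\cdot,\pi_j\cdot),\qquad K_j=T_j\cap JT_j,\qquad W_j=T_j\cap K_j^\perp,\qquad E=W_1\oplus W_2 .$$
These subspaces are defined pointwise. The space $E$ is $J$-invariant and $W_j\cap JW_j=0$, so counting dimensions gives
$$E=W_1\oplus JW_1=W_2\oplus JW_2.\tag{2.3}$$
For $u\in T_2$ we write $Ju=Bu+Du$, with $Bu\in T_1$ and $Du\in T_2$. Then $D$ is the skew endomorphism corresponding to $\Omega_2$, and $B^*B=1+D^2$. Hence $K_2=\ker(1+D^2)$, the eigenvalues of $D$ on $W_2$ have modulus less than one, and $B:W_2\to W_1$ is an isomorphism.

The projections $\Lambda^2T^*Y\to\Lambda^2T_j^*$ are parallel, so they commute with the Hodge Laplacian. Therefore
$$(d\delta+\delta d)\Omega_j=0.\tag{2.4}$$
On functions we use $\Delta=\operatorname{div}\operatorname{grad}$.

## 3. Decompositions

The first two lemmas are local.

**Lemma 1.** *We have $\Delta|\Omega_2|^2\ge0$. If $|\Omega_2|$ is constant, then*
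$$A(\,\cdot\,;E,E)=0\tag{3.1}$$
*and the eigenvalues of $D$ are constant.*

*Proof.* At a given point, take a unitary basis $\{f_j\}$ of $T_2\otimes\mathbb C$ with $Df_j=ic_jf_j$, where $-1\le c_j\le1$. Put $\kappa_{jl}=\kappa(f_j,f_l)$. By (2.4) and the Weitzenböck formula,
$$\tfrac12\Delta|\Omega_2|^2=|\nabla\Omega_2|^2+\sum_a\operatorname{Ric}(De_a,De_a)-\tfrac12\sum_{a,b}R(e_a,De_a,De_b,e_b),$$
where $D=0$ on $T_1$. The Ricci term equals $\sum_{j,l}c_j^2\kappa_{jl}$. By the first Bianchi identity,
$$\sum_{a,b}R(e_a,De_a,De_b,e_b)=\sum_{j,l}c_jc_l\big(\kappa(\bar f_j,f_l)-\kappa_{jl}\big)=-2\sum_{j,l}c_jc_l\kappa_{jl},$$
since $\{\bar f_j\}$ is a unitary eigenbasis with eigenvalues $-ic_j$. Hence
$$\tfrac12\Delta|\Omega_2|^2=\sum_{j<l}\Big(|A(\cdot;f_j,f_l)|^2+(c_j+c_l)^2\kappa_{jl}\Big).\tag{3.2}$$

The components of $f_j$ in $V$ and $\bar V$ are
$$f_j'=\tfrac12\big((1+c_j)f_j-iBf_j\big),\qquad f_j''=\tfrac12\big((1-c_j)f_j+iBf_j\big).$$
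Fix $j<l$, and put $P=|A(\cdot;f_j',f_l')|^2$ and $Q=|A(\cdot;f_j'',f_l'')|^2$. These two 1-forms have different types, so $|A(\cdot;f_j,f_l)|^2=P+Q$. The curvature tensor has no mixed components, so (2.2) and its conjugate give
$$-4P=(1+c_j)^2(1+c_l)^2\kappa_{jl}+\kappa(Bf_j,Bf_l),$$
$$-4Q=(1-c_j)^2(1-c_l)^2\kappa_{jl}+\kappa(Bf_j,Bf_l).$$
Subtracting removes the curvature of $T_1$:
$$(c_j+c_l)(1+c_jc_l)\kappa_{jl}=Q-P.$$
The $(j,l)$ term of (3.2) is therefore
$$(1-\tau)P+(1+\tau)Q,\qquad \tau=\frac{c_j+c_l}{1+c_jc_l},$$
where we set $\tau=0$ if $c_j+c_l=0$. We have $|\tau|\le1$, with strict inequality when $|c_j|,|c_l|<1$. This proves the first assertion. If $|\Omega_2|$ is constant, it also gives $A(\cdot;W_2,W_2)=0$, and (3.1) follows from (2.1) and (2.3).

Finally, for $l\ge1$, the derivative of $\operatorname{tr}D^{2l}$ in the direction $p$ is a multiple of $\sum_aA(p;e_a,D^{2l-1}e_a)$. Choose a basis adapted to $W_2\oplus K_2$. The terms from $W_2$ vanish by (3.1). Those from $K_2$ vanish because $A(p;k,Jk)=A(Jp;k,k)=0$. So the eigenvalues are constant. □

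**Lemma 2.** *If $\Omega_j$ is closed, then $A(E;E\oplus K_j,K_j)=0$.*

*Proof.* We may take $j=2$. For $X\in T_1$ and $u,v\in T_2$, we have $A(X;u,v)=d\Omega_2(X,u,v)=0$. In particular $A(T_1;T_2,K_2)=0$. Since $K_2$ is $J$-invariant, (2.1) gives $A(T_1+JT_1;T_2+JT_2,K_2)=0$. Now use (2.3). □

On a product $M\times F$ we always take $T_1=TM$ and $T_2=TF$.

**Proposition 1.** *Let $M\times F$ be almost Kähler, with $F$ complete and simply connected. Suppose that $\Omega_2$ is closed and has constant length. Then:*

(i) *$F=S\ltimes N$ and $\Omega=\Omega'+\sigma$, where $TS=W_2$, $TN=K_2$, and $\Omega'$ is an almost Kähler form on $M\times S$.*

(ii) *$S$ is a simply connected symmetric space. For every $(x,s)\in M\times S$ there is a linear isometric embedding $U:T_sS\to T_xM$ with $R^S=-U^*R^M$.*

*Proof.* (i) The form $\Omega_2$ is closed and annihilates $TM$, so it is pulled back from $F$. By Lemma 1, $W_2$ and $K_2$ are smooth distributions on $F$. By (3.1) and Lemma 2, $\nabla_wD=0$ for all $w\in W_2$. Hence $W_2$ is integrable with totally geodesic leaves.

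Fix $x\in M$. For $X\in T_xM$, the 1-form $\Omega(X,\cdot)$ on $\{x\}\times F$ is closed, because $d\Omega=0$ and $\Omega_2$ is independent of $x$. The common kernel of these forms is $K_2$. So $K_2$ is integrable.

Let $\sigma$ be the 2-form on $F$ which equals $\Omega_2$ on $K_2$ and annihilates $W_2$. Then $\Omega_2-\sigma$ annihilates $K_2$. Since $W_2$ is integrable, $d\sigma$ vanishes when two arguments lie in $W_2$. Since $K_2$ is integrable, $d\sigma=-d(\Omega_2-\sigma)$ vanishes when two arguments lie in $K_2$. Thus $d\sigma=0$.

By a theorem of Blumenthal and Hebda ([3]), a complete simply connected manifold with a totally geodesic foliation whose normal bundle is integrable is diffeomorphic to a product, the two foliations being the product foliations. Hence $F$ is diffeomorphic to $S\times N$, with $TS=W_2$ and $TN=K_2$. The leaves $S\times\{z\}$ are totally geodesic and orthogonal to the other foliation, so their metrics do not depend on $z$.

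The closed form $\sigma$ annihilates $TS$, so it comes from $N$. The closed form $\Omega'=\Omega-\sigma$ annihilates $TN$, so it comes from $M\times S$. Since $J$ preserves $TN$ and $TM\oplus TS$, this proves (i).

(ii) We work on a slice $M\times S\times\{z\}$, which is totally geodesic and $J$-invariant. Here $D$ is a parallel tensor on $S$, and so is the positive operator $C=(1+D^2)^{1/2}$. Both commute with the curvature endomorphisms of $S$. By the pair symmetry of $R^S$, we have $R^S(Du,v)=-R^S(u,Dv)$ and $R^S(Cu,v)=R^S(u,Cv)$. Hence
$$R^S\big((1\pm iD)u,(1\pm iD)v\big)=R^S\big(u,(1+D^2)v\big)=R^S(Cu,Cv).$$

For $u\in TS$, put $Z_u=u-iJu=(1-iD)u-iBu$. By (2.2) and (3.1), $R(Z_u,Z_v,\bar Z,\bar Z')=0$ for all $Z,Z'\in V$. Take $Z=Z_w$, and let $Z'$ be first $Z_t$ and then $k-iJk$ with $k\in K_1$. We obtain
$$R^S(Cu,Cv,Cw,Ct)=-R^M(Bu,Bv,Bw,Bt),\tag{3.3}$$
$$R^M(Bu,Bv,Bw,k)=0.\tag{3.4}$$
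By (3.3), $U=BC^{-1}$ is the required embedding.

Now fix $x$, and regard $B$ as a 1-form on $S$ with values in the fixed vector space $T_xM$. Put
$$n(u,v)=(\nabla_uB)v=(\nabla_uJ)v .$$
By (3.1), $n$ takes values in $K_1$. Differentiate (3.3) along $S$. The tensor $R^M_x$ is constant, and each term containing $n$ vanishes by (3.4). Therefore $\nabla R^S=0$. Since $S$ is complete and simply connected, it is symmetric. □

The form $n$ is symmetric, by (3.1) and the cyclic identity in (2.1). The flatness of the bundle $S\times T_xM=B(TS)\oplus K_1$ gives the Gauss and Codazzi equations
$$g\big(BR^S(u,v)v,Bu\big)=g\big(n(u,u),n(v,v)\big)-|n(u,v)|^2,\tag{3.5}$$
$$(\nabla^\perp_un)(v,w)=(\nabla^\perp_vn)(u,w),\tag{3.6}$$
where $\nabla^\perp$ is the induced connection on $K_1$.

**Theorem 1.** *Let $Y$ be a compact almost Kähler manifold, and let $\widetilde Y=\mathbb R^{r_0}\times M_1\times\dots\times M_l$ be the de Rham decomposition of its universal cover. Then $M_j=\mathbb R^{r_j}\ltimes N_j$ for some $r_j\ge0$ and symplectic manifolds $(N_j,\sigma_j)$, and*
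$$\Omega=\Omega_0+\sigma_1+\dots+\sigma_l,$$
*where $\Omega_0$ is a constant Kähler form on $\mathbb R^{r_0+\dots+r_l}$. In particular, $M_j$ admits an almost Kähler structure if its dimension is even, and $M_j\times\mathbb R$ admits one if it is odd.*

*Proof.* Deck transformations permute the distributions $TM_j$. After passing to a finite cover, we may assume that each of them descends to $Y$. Take $T_2=TM_j$ and $T_1=T_2^\perp$. Since $Y$ is compact, $\Omega_1$ and $\Omega_2$ are closed by (2.4), and $|\Omega_2|$ is constant by Lemma 1.

Proposition 1 gives $M_j=S\ltimes N_j$. Lemma 2, applied to $\Omega_1$, gives $n=0$. By (3.5) and the identity $g(BR^S(u,v)v,Bu)=R^S(C^{1/2}u,C^{1/2}v,C^{1/2}v,C^{1/2}u)$, the space $S$ is flat. So $S=\mathbb R^{r_j}$.

The closed form $\Omega_0=\Omega-\sum\sigma_j$ annihilates every $TN_j$. Hence it comes from an almost Kähler form on $\mathbb R^{r_0+\dots+r_l}$, and this form is parallel by (2.2). The last assertion follows by adding $\sigma_j$ to a constant Kähler form on $\mathbb R^{r_j}$ or $\mathbb R^{r_j+1}$. □

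**Theorem 2.** *Let $F$ be compact, and let $M$ be complete with Ricci curvature bounded below. If $\Omega$ is an almost Kähler form on $M\times F$, then $\widetilde F=S\ltimes N$ for a simply connected symmetric space $S$. The lift of $\Omega$ is $\Omega'+\sigma$, where $\Omega'$ is an almost Kähler form on $M\times S$. At every point of $M\times S$ we have $R^S=-U^*R^M$ for a linear isometric embedding $U$.*

*Proof.* Let $\psi$ be a 2-form on $F$ with $(d\delta+\delta d)\psi=\mu\psi$ and $\mu>0$. The function
$$f(x)=\int_{\{x\}\times F}\langle\Omega_2,\psi\rangle$$
is bounded on $M$, and (2.4) gives $\Delta f=\mu f$. By the Omori–Yau maximum principle ([13]), there are points $x_\nu$ with $f(x_\nu)\to\sup f$ and $\limsup\Delta f(x_\nu)\le0$. Hence $\sup f\le0$. The same holds for $-f$, so $f=0$.

Thus the restriction of $\Omega$ to $\{x\}\times F$ is harmonic for every $x$. Its cohomology class is independent of $x$, so the form itself is independent of $x$. Consequently $\Omega_2$ is closed, and $|\Omega_2|^2$ is a function on the compact manifold $F$. It is constant by Lemma 1. Now apply Proposition 1 to $M\times\widetilde F$. □

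## 4. Hyperbolic factors

We use the upper half-space model of $\mathbb H^m$, with orthonormal frame $X_j=x_1\,\partial/\partial x_j$ and dual coframe $\theta^j=dx_j/x_1$. This frame satisfies
$$\nabla_XX_j=g(X,X_j)X_1\quad(j\ge2),\qquad \nabla_XX_1=-\sum_{j\ge2}g(X,X_j)X_j.\tag{4.1}$$
Along any curve, (4.1) is a system of ordinary differential equations, so a solution is determined by its value at one point. Hence every orthonormal frame satisfying (4.1) is the image of the standard one under an isometry.

Let $\varphi_2,\dots,\varphi_m$ be the coordinate functions of the unit sphere $\mathbb S^{m-2}\subset\mathbb R^{m-1}$. On $\mathbb H^m\times\mathbb S^{m-2}$ we put
$$\omega_m=d\Big(\sum_{j\ge2}\varphi_j\theta^j\Big)=\sum_{j\ge2}\big(d\varphi_j\wedge\theta^j+\varphi_j\,\theta^j\wedge\theta^1\big).\tag{4.2}$$

**Proposition 2.** *In Theorem 2, let $M=\mathbb H^m$ with $m\ge4$. Then $S=\mathbb S^{m-2}$, and $\Omega'=\omega_m$ after an isometry of $\mathbb H^m$.*

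*Proof.* We work on $\mathbb H^m\times S$. Put $r=\dim S$ and $2d=\dim K_1$. Then $m=r+2d$ and $\dim_{\mathbb C}V=r+d$. If $r\ge2$, then $S$ is the unit sphere, since $R^S=-U^*R^M$.

*Step 1: the possible dimensions.* Let $K'\subset V$ be the $(1,0)$-part of $K_1\otimes\mathbb C$. The curvature of $S$ does not contribute to (2.2) on $K'\wedge V$. Therefore
$$|A(\cdot;\xi)|^2=4\,|\pi_1\xi|^2\qquad(\xi\in K'\wedge V).\tag{4.3}$$
Since $B$ is injective on $TS$, the projection $\pi_1$ is injective on $V$. So $\xi\mapsto A(\cdot;\xi)$ embeds $K'\wedge V$ in $V^*$, and
$$\binom d2+dr\le d+r .$$
Thus $d\le1$, or $(d,r)$ is one of $(2,0)$, $(3,0)$, $(2,1)$.

If $d=0$, then $n=0$ and $S=\mathbb S^m$, contrary to (3.5). The cases with $r=0$ are impossible, because $\mathbb H^4$ and $\mathbb H^6$ have no almost Kähler structure ([10]).

*Step 2: exclusion of $(d,r)=(2,1)$.* Here the manifold is $\mathbb H^5\times\mathbb R$. Let $u$ be a unit vector tangent to $\mathbb R$. Complete $e=(u-iJu)/\sqrt2$ to a unitary basis of $V$ by $k_1,k_2\in K'$. Consider
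$$\alpha:\Lambda^2V\to V^*,\qquad \alpha(\xi)=A(\cdot;\xi).$$
By (4.3), the images of $k_1\wedge k_2$, $e\wedge k_1$, $e\wedge k_2$ are orthogonal, with squared lengths $4,2,2$. Hence $|\nabla\Omega'|^2=16$, and $\det\alpha$ is a section of $(\Lambda^3V^*)^{\otimes3}$ of constant non-zero length.

Let $\nabla^c$ be the canonical Hermitian connection, obtained by projecting $\nabla$ to $V$, and let $\rho$ be its Ricci form. Then $\nabla^c\det\alpha=i\vartheta\otimes\det\alpha$ for a real 1-form $\vartheta$, and $d\vartheta=\pm3\rho$. The standard formula for the Hermitian scalar curvature of an almost Kähler manifold (see [1]) gives
$$2\langle\rho,\Omega'\rangle=\operatorname{scal}+\tfrac12|\nabla\Omega'|^2=-20+8=-12.$$
Since $\Omega'$ is coclosed, $\operatorname{div}(J\vartheta^\sharp)=\pm\langle d\vartheta,\Omega'\rangle$. So this divergence is a constant of absolute value $18$.

We next bound $\vartheta$. By (2.1), $\nabla_{\bar Z}$ preserves $V$ and $\nabla_Z$ preserves $\bar V$ for $Z\in V$. Hence $(\nabla_{Z_1}A)(\bar Z;Z_2,Z_3)=0$ for $Z_1,Z_2,Z_3\in V$, and the Ricci identity becomes
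$$(\nabla^c_{\bar Z}A)(Z_1;Z_2,Z_3)=2iR(\bar Z,Z_1,Z_2,Z_3).$$
In our basis of $V$, the only non-zero entry of the bilinear form $g(\pi_1\cdot,\pi_1\cdot)$ is the value $-\frac12$ on $(e,e)$. So, up to skew-symmetry, the only non-zero curvature components on the right are $R(\bar k_j,e,e,k_j)=\frac12$.

Thus $\nabla^c_{\bar e}\alpha=0$, while $\nabla^c_{\bar k_j}\alpha$ sends $e\wedge k_j$ to $ie^*$ and the other two basis vectors to zero. From $i\vartheta=\operatorname{tr}(\alpha^{-1}\nabla^c\alpha)$ we get
$$|\vartheta|^2=2\sum_j|\vartheta(\bar k_j)|^2\le2|\alpha^{-1}e^*|^2\le1 .$$
By the divergence theorem, the volume $v(t)$ of a ball of radius $t$ satisfies $v'\ge18v$. This contradicts $v(t)=O(te^{4t})$.

*Step 3: the case $d=1$.* Now $r=m-2\ge2$ and $S=\mathbb S^{m-2}$. The parallel symmetric operator $C$ is a scalar $b>0$. For unit vectors $u\in TS$ and $k\in K_1$, (2.1) gives
$$A(p;u-iJu,k-iJk)=2A(p;u,k)-2iA(Jp;u,k).$$
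Hence (4.3) says that
$$|A(\cdot;u,k)|=b.\tag{4.4}$$
In particular $|n(u,u)|\le b$. For orthonormal $u,v$, equation (3.5) reads
$$b^2=g(n(u,u),n(v,v))-|n(u,v)|^2.$$
So $n(u,v)=0$, and $n(u,u)=n(v,v)$ has length $b$. Thus $n=-b\,g_S\otimes\lambda$ for a unit section $\lambda$ of $K_1$. Put $\eta=J\lambda$.

The 1-form $A(\cdot;u,\lambda)$ has length $b$ by (4.4), and its value at $u$ is $-b$. Therefore $A(p;u,\lambda)=-b\,g(p,u)$ for all $p$. By (2.1), $A(p;u,\eta)=b\,g(p,Ju)$. For $p\in TS$ the left side vanishes, since $n$ is a multiple of $\lambda$. Hence $D=0$ and $b=1$. Together with (3.1), this gives
$$(\nabla_pJ)u=-g(p,u)\lambda+g(p,Ju)\eta\qquad(u\in TS).\tag{4.5}$$

Fix $x\in\mathbb H^m$. Since $r\ge2$, (3.6) gives $\nabla^\perp\lambda=0$, and so $\nabla^\perp\eta=0$. Moreover $g(\nabla_uk,Jv)=-g(k,n(u,v))$ for every section $k$ of $K_1$. It follows that
$$\nabla_u\lambda=Ju,\qquad \nabla_u\eta=0.$$
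So $X_1:=\eta$ is a vector field on $\mathbb H^m$. The map $\lambda(x,\cdot)$ is a local isometry from $S$ to the unit sphere of $\eta^\perp\subset T_x\mathbb H^m$, hence an isometry. Therefore
$$\lambda=\sum_{j\ge2}\varphi_jX_j,\qquad J\lambda=X_1,\qquad Ju=\sum_{j\ge2}d\varphi_j(u)X_j\tag{4.6}$$
for an orthonormal frame $X_1,\dots,X_m$ on $\mathbb H^m$.

For $X$ tangent to $\mathbb H^m$, (4.5) gives $\nabla_X(Ju)=g(X,Ju)X_1$. The vectors $(d\varphi_j(u))_j$ span $\mathbb R^{m-1}$ as $u$ ranges over $TS$. Hence the frame satisfies the first equation of (4.1), and the second follows by orthonormality. After an isometry it is the standard frame, and (4.6) says that $\Omega'=\omega_m$. □

## 5. Examples

**Example.** For $m\ge3$, the form $\omega_m$ is an almost Kähler form on $\mathbb H^m\times\mathbb S^{m-2}$. Indeed, it is exact, and it is invariant under simultaneous rotations of $(x_2,\dots,x_m)$ and $(\varphi_2,\dots,\varphi_m)$. At a point where $\varphi_2=1$ it equals
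$$\theta^2\wedge\theta^1+\sum_{j\ge3}d\varphi_j\wedge\theta^j,$$
and the 1-forms in this expression form an orthonormal coframe.

For $m=3$ this is, up to sign and a covering, the structure of [11]. In general it is the canonical symplectic form of $T^*\mathbb R^{m-1}$ minus the zero section, with momenta $\varphi_j/x_1$, and we claim no novelty for the form itself. A related locally conformally almost Kähler structure on a product of a hyperbolic space and a sphere appears in [14].

**Theorem 3.** *Let $m\ge4$ and let $F$ be compact. Then $\mathbb H^m\times F$ admits an almost Kähler structure if and only if $F$ is isometric to some $\mathbb S^{m-2}\ltimes N$. Up to an isometry of $\mathbb H^m$, every almost Kähler form on the product is $\omega_m+\sigma$ for such a decomposition.*

*Proof.* The Example gives sufficiency. Conversely, Proposition 2 gives $\widetilde F=\mathbb S^{m-2}\ltimes N'$, with lifted form $\omega_m+\sigma$. The deck group $\Gamma$ preserves $W_2$, $K_2$ and $\sigma$, so it acts on each factor separately. It also preserves the functions $\varphi_j=\Omega(X_j,X_1)$, so it acts trivially on the sphere. Hence $F=\mathbb S^{m-2}\ltimes(N'/\Gamma)$. □

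In particular $\dim F\ge m-2$, with equality only for the unit sphere.

We call $M$ a *complement* of $F$ if $M$ is complete, has Ricci curvature bounded below, and $M\times F$ admits an almost Kähler structure.

**Corollary.** *Let $F$ be a compact simply connected Riemannian manifold.*

(a) *If $\chi(F)\ne0$, then $F$ has a complement if and only if $F=S\ltimes N$, where $S$ is a possibly empty product of round spheres.*

(b) *$F$ has a complement of negative sectional curvature if and only if $F=S\ltimes N$, where $S$ is a point or a round sphere.*

(c) *If $b_2(F)=0$ and $F$ has a complement, then $F$ is symmetric. A homotopy sphere of dimension at least three has a complement if and only if it is isometric to a round sphere.*

*Proof.* By the Example and scaling, a round $k$-sphere has a rescaled $\mathbb H^{k+2}$ as a complement. A point has the complement $\mathbb H^2$. Taking products and adding $\sigma$ proves all the sufficiency statements.

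Conversely, let $M$ be a complement. By Theorem 2, $F=S\ltimes N$, where $S$ and $N$ are compact and $S$ is simply connected and symmetric. Over $\{x\}\times S$, the bundle $TS\oplus K_1\cong S\times T_xM$ is trivial and $K_1$ is complex. So $TS$ is stably complex.

We use the following theorem of Gauduchon, Moroianu and Semmelmann ([5], completed in [7, Theorems 4.2 and 4.3]). If a compact simply connected symmetric space has non-zero Euler characteristic and stably complex tangent bundle, then each irreducible factor is an even-dimensional sphere or is Hermitian.

In case (a), $\chi(S)\ne0$, so this theorem applies. A Hermitian factor $H$ can be absorbed in $N$, because $(S'\times H)\ltimes N=S'\ltimes(H\times N)$.

In case (b), the identity $R^S=-U^*R^M$ shows that $S$ is a point or has rank one. A compact simply connected symmetric space of rank one is a sphere or has non-zero Euler characteristic. So $S$ is a point, a sphere or Hermitian, and we conclude as before.

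In case (c), the compact symplectic manifold $N$ has $b_2(N)=0$, so it is a point and $F=S$. A symmetric space which is a simply connected homotopy sphere is a round sphere ([12]). □

**Remark 1.** The case $r_j>0$ occurs in Theorem 1. The Heisenberg group with the metric $dx^2+dy^2+(dz-x\,dy)^2$ is $\mathbb R\ltimes\mathbb R^2$ with $\sigma=dy\wedge dz$, and the Kodaira–Thurston manifold carries the form $dx\wedge dt+\sigma$. Compactness cannot be replaced by completeness there: the lift of $\omega_3$ to $\mathbb H^3\times\mathbb R$ is not invariant under all translations of $\mathbb R$.

**Remark 2.** The function $|\Omega_2|$ need not be constant in general. Let $F$ be the product of the hemisphere $\{\varphi_1>0\}\subset\mathbb S^{m-1}$ with $\mathbb R$, equipped with the incomplete metric $\sum_{j=1}^m d\varphi_j^2+\varphi_1^{-2}dt^2$. A check as in the Example shows that
$$d\Big(\sum_{j\ge2}\varphi_j\theta^j\Big)+d\log(x_1/\varphi_1)\wedge dt$$
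is an almost Kähler form on $\mathbb H^m\times F$. It has $|\Omega_2|^2=1-\varphi_1^2$.

**Remark 3.** We do not know whether the hypothesis $\chi(F)\ne0$ can be removed from part (a) of the Corollary. For instance, our arguments do not decide whether $SU(3)$ with a bi-invariant metric has a complement.
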